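# Prediction of all nonlinear functionals of a log-concave signal from one surface

Claude

*Autonomous unpublished manuscript*

## Abstract

A pollution map is usually published before it is known which questions will be asked of it, and many of those questions concern nonlinear functionals of the signal. A kriged map gives biased answers. One conditional simulation gives unbiased answers, but with twice the optimal mean-squared prediction error.

We show that most of this loss can be avoided when the model is known, the measurement error is Gaussian, and the signal at the sample sites has a log-concave density. We study a nonlinear extension of covariance-matching constrained kriging, obtained by running the heat flow backwards. This one surface is exactly unbiased for every square-integrable functional. Its excess mean-squared error over the best predictor of that functional lies between 1/45 and 4/3 times the best predictor's mean-squared bias given the signal. It is therefore always within a factor 7/3 of optimal, and it is asymptotically efficient precisely when that bias is negligible. The constants do not depend on the functional, the signal distribution, or the number of sites. Weaker upper bounds are obtained for mixtures of log-concave signals.

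*Keywords:* Conditional simulation; Covariance-matching constrained kriging; Heat flow; Log-concavity; Measurement error; Plug-in prediction

## 1. Introduction

Consider an agency that monitors a pollutant at a number of sites and publishes a map of it. One reader measures the area in which the map exceeds a standard. Another averages the map over that area, and a third feeds it into a dose–response model. Each has evaluated a nonlinear functional $g$ at the map $\hat S$, in place of the signal $S$. The best prediction would be the conditional expectation of $g(S)$ given the data, but that requires a new calculation for each $g$. How much must be lost when one map has to serve every reader?

Geostatistics has offered three answers. Kriging is too smooth, so $g(\hat S)$ is biased. A conditional simulation (Journel, 1974) has the right distribution, but it doubles the mean-squared prediction error (MSPE) of every functional. Constrained kriging (CK; Cressie, 1993) and covariance-matching constrained kriging (CM; Aldworth and Cressie, 2003) seek the advantages of both by matching second moments. Aldworth and Cressie show that CM is unbiased for Gaussian signals. Their case for non-Gaussian signals, and for a small MSPE, rests on the $\delta$-method and on simulation. Optimality is proved for the linearized MSPE, when the gradient of $g$ lies in one of finitely many directions.

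The same problem arises elsewhere. Constrained Bayes and triple-goal estimates (Louis, 1984; Ghosh, 1992; Shen and Louis, 1998) are ensembles designed to serve a few purposes at once. Blau and Michaeli (2018) study restored images that have the distribution of the true image. Under such a constraint, optimal transport gives the smallest total squared error (Freirich et al., 2021; García Trillos and Sen, 2024; Jaffe et al., 2025). Bickel and Ritov (2003) ask, in a minimax setting, when one estimator can be plugged into many functionals. In that setting, efficient estimators of smooth functionals in high dimensions are built by correcting the bias separately for each functional (Koltchinskii and Zhilova, 2021).

In this paper, we study a predictor that matches the whole distribution of the signal. At the sample sites of a Gaussian signal, it reduces to CM. The underlying transformation is not new. It is the heat-flow map of Kim and Milman (2012), in the form used by Klartag and Putterman (2023), and it is the probability flow of Song et al. (2021). The closest result we know is that of Theis et al. (2022). For a fixed smooth density in a fixed dimension, they show that this map has half the total squared error of a posterior draw as the noise tends to zero. Zilberstein et al. (2026) give exact results on total squared error for Gaussian signals. A spatial signal is not in the small-noise regime, because most of its principal components remain below the noise level as sites are added.

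Our contribution is to determine the excess MSPE of this predictor, up to universal constants, for *every* functional and at every noise level. We assume a known model, Gaussian measurement error, and a log-concave signal density at the sample sites. Write the MSPE of the best predictor as $V+b^2$, its variance plus its squared bias given the signal. A conditional simulation has MSPE $2V+2b^2$. Our main result, Proposition 2, shows that the surface studied here has MSPE between $V+\frac{46}{45}b^2$ and $V+\frac73 b^2$. The variance term is not inflated at all.

Section 2 gives the model, and Section 3 the benchmarks. The predictor and the main results are in Section 4. Section 5 compares predictors under dense sampling, Section 6 relaxes log-concavity, and Section 7 concludes. The longer proofs are in the appendix.

## 2. Spatial Bayes model

Let the signal $S=\{S(\mathbf s):\mathbf s\in D\}$, $D\subset\mathbb R^d$, be a random element of a complete separable metric space. For sites $\mathbf s_1,\dots,\mathbf s_n$, put $X\equiv(S(\mathbf s_1),\dots,S(\mathbf s_n))'$. The data are

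$$Z=X+\tau\xi,\qquad \xi\sim N(0,I),\tag{2.1}$$

where $\tau>0$ and $\xi$ is independent of $S$. Until Section 6, $\tau$ and the distribution of $S$ are known. Our assumption on the signal is

**(L)** $X$ has a log-concave density on $\mathbb R^n$.

Neither stationarity nor smoothness is required. In Sections 3, 4 and 6, $X$ could be any measurable vector function of $S$, such as a vector of block averages. Gaussian errors with any known nonsingular covariance matrix reduce to (2.1) by a linear transformation, which preserves (L).

Nondegenerate Gaussian signals satisfy (L). So do Gaussian vectors restricted by positivity or other convex constraints, and nondegenerate linear combinations of independent Laplace, logistic, uniform or exponential variables (Prékopa, 1973). An unknown linear trend may be added if its coefficients have an independent log-concave prior. Since $g$ will be arbitrary, a log-Gaussian pollutant measured with Gaussian error on the log scale is also covered. That is the model fitted to the Pittsburgh data by Aldworth and Cressie (2003).

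We shall vary the noise level. For $t>0$, let $p_t$ be the density of $Z_t\equiv X+\sqrt t\,\xi$, so that $Z=Z_{\tau^2}$. Expectations are over the signal, the errors, and any randomization in the predictor.

## 3. Benchmarks for predicting functionals of the signal

### 3.1. Best prediction

Let $g$ be measurable, with $0<\operatorname{var}[g(S)]<\infty$. Its best predictor is $u(Z)\equiv E[g(S)|Z]$. Define

$$M(t)\equiv E\{g(S)-E[g(S)|Z_t]\}^2,\qquad M\equiv M(\tau^2).$$

Conditioning on the signal gives $M=V+b^2$, where

$$V\equiv E\operatorname{var}[u(Z)|S],\qquad b^2\equiv E\{E[u(Z)|S]-g(S)\}^2 .$$

We call $b$ the *smoothing bias* of the best predictor. With a dot denoting differentiation in $t$, we also define the *rate exponent*

$$\alpha\equiv \tau^2\dot M(\tau^2)/M .$$

Replicating every measurement $k$ times divides $\tau^2$ by $k$. Thus the optimal MSPE behaves locally like $k^{-\alpha}$, and $\alpha=1$ is the parametric rate.

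### 3.2. Conditional simulation

A *predicted surface* $\tilde S$ is a function of $Z$ and of independent random numbers. The plug-in predictor $g(\tilde S)$ is unbiased for every integrable $g$ if and only if

**(D)** $\tilde S$ and $S$ have the same distribution.

By orthogonality, the *regret* of the surface for $g$ is

$$\operatorname{MSPE}[g(\tilde S)]-M=E\{g(\tilde S)-u(Z)\}^2.\tag{3.1}$$

A conditional simulation, by which we mean one exact draw from the distribution of $S$ given $Z$, satisfies (D). Its regret is $M$ for every $g$, however informative the data may be.

## 4. Prediction with a distribution constraint

Suppose first that $n=1$, that $X\sim N(0,\sigma^2)$, and that $X$ itself is to be predicted. Put $r^2\equiv\sigma^2/(\sigma^2+\tau^2)$. The best predictor is $r^2Z$, with $M=\sigma^2(1-r^2)$ and $b^2=\sigma^2(1-r^2)^2$. The CK predictor $rZ$ has regret $\sigma^2(1-r)^2$, which lies between $b^2/4$ and $b^2$. This is much less than $M$ when $r$ is near 1.

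Conditional simulation removes noise and then adds fresh noise, whereas CK obtains the missing variability from the noise already in the data. We shall show that the comparison with $b^2$ persists for all $n$, all $g$, and all signals satisfying (L).

Consider the differential equation

$$\dot\psi_t(z)=-\tfrac12\nabla\log p_t(\psi_t(z)),\quad 0<t\le\tau^2,\qquad \psi_{\tau^2}(z)=z.\tag{4.1}$$

Since $\nabla\log p_t(z)=\{E[X|Z_t=z]-z\}/t$, solving (4.1) towards $t=0$ moves the data repeatedly towards their conditional mean. The following fact is essentially known (Klartag and Putterman, 2023, Section 3).

**Proposition 1.** *Assume (2.1) and (L). Each $\psi_t$ is a smooth bi-Lipschitz bijection of $\mathbb R^n$, and $\psi_t(Z)$ has density $p_t$. As $t\downarrow0$, $\psi_t(Z)$ converges almost surely to a vector $\psi(Z)$ that has the distribution of $X$.*

**Proof.** Put $H_t\equiv-\nabla^2\log p_t$. Differentiation gives $H_t(z)=I/t-\operatorname{var}[X|Z_t=z]/t^2$, and $p_t$ is log-concave (Prékopa, 1973). Hence

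$$0\le H_t\le I/t.\tag{4.2}$$

The vector field in (4.1) is thus smooth and globally Lipschitz for $t$ bounded away from zero, which proves the first claim. The heat equation $\dot p_t=\frac12\Delta p_t$ shows that $p_t(\psi_t)\det\nabla\psi_t$ is constant in $t$, which proves the second.

Finally, $\nabla\log p_t(Z_t)=-E[\xi|Z_t]/\sqrt t$, so $E|\dot\psi_t(Z)|\le\frac12\sqrt{n/t}$. This is integrable at zero, so the limit exists. It has the distribution of $X$ because $Z_t\to X$. □

**Definition.** The *distribution-matching* (DM) *predictor* $\hat S_{\rm dm}$ is one draw from the conditional distribution of $S$ given $X=\psi(Z)$.

The DM predictor satisfies (D). It is a deterministic function of the data at the sample sites, and only what those sites leave undetermined is simulated. If $X\sim N(\mu,\Gamma)$, then (4.1) is linear and

$$\psi(Z)=\mu+\Gamma^{1/2}(\Gamma+\tau^2I)^{-1/2}(Z-\mu).\tag{4.3}$$

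This is the CM predictor (4.4) of Aldworth and Cressie (2003), with known mean and with the sample sites as the prediction set.

The next proposition is our main result.

**Proposition 2.** *Assume (2.1) and (L). For every $g$ with $0<\operatorname{var}[g(S)]<\infty$, the function $M(\cdot)$ is concave and continuously differentiable, $0\le\alpha\le1$, and*

$$\frac{b^2}{45}\ \le\ \operatorname{MSPE}[g(\hat S_{\rm dm})]-M\ \le\ \frac43(1-\alpha)M\ \le\ \frac43\,b^2 .\tag{4.4}$$

**Proof.** See the appendix. □

The last inequality says that $(1-\alpha)M\le b^2$. Hence (4.4) also gives

$$1+\frac{1-\alpha}{45}\ \le\ \frac{\operatorname{MSPE}[g(\hat S_{\rm dm})]}{M}\ \le\ 1+\frac43(1-\alpha).\tag{4.5}$$

The DM surface is therefore within a factor 7/3 of optimal for every functional, including exceedance areas and other discontinuous ones. It beats a conditional simulation whenever $\alpha>1/4$.

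Now take any sequence of problems satisfying (2.1) and (L), in which the signal, the sites, $\tau$ and $g$ may all change. The following statements are equivalent:

1. DM is asymptotically efficient; that is, $\operatorname{MSPE}[g(\hat S_{\rm dm})]/M\to1$.
2. The smoothing bias of the best predictor is negligible; that is, $b^2/M\to0$.
3. The rate exponent tends to its parametric value; that is, $\alpha\to1$.

For DM, the $\delta$-method approximation becomes an inequality, with no remainder and no condition on second derivatives.

**Proposition 3.** *Assume (2.1) and (L). If $g(S)=f(X)$, where $f$ is locally Lipschitz and $E[f(X)^2]<\infty$, then*

$$\operatorname{MSPE}[g(\hat S_{\rm dm})]\le\tau^2E|\nabla f(X)|^2.$$

**Proof.** See the appendix. □

For example, the largest of the $n$ signal values is predicted with MSPE at most $\tau^2$, however large $n$ is.

The last proposition of this section limits what any other unbiased surface could achieve.

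**Proposition 4.** *Assume (2.1), and let $\tilde S$ be any predicted surface satisfying (D).*

(i) *Under (L), there is a sequence of functionals for which $b^2/M\to1$ and $\operatorname{MSPE}[g(\tilde S)]/M\to2$.*

(ii) *If $E[u(Z)|S]=\lambda g(S)$ for a constant $\lambda$, the regret of $\tilde S$ is at least $b^2/4$.*

(iii) *Let $D$ be one site, let $\tau=1$, let $S=\pm a$ with equal probabilities, and let $g(S)=S/a$. As $a\to\infty$, $b^2/M\to0$, but $\liminf\operatorname{MSPE}[g(\tilde S)]/M\ge4/\pi$.*

**Proof.** See the appendix. □

By (i), no unbiased surface can replace the constants 4/3 and 7/3 by numbers smaller than 1 and 2. By (ii), a regret of order $b^2$ is unavoidable for the canonical variates of signal and data. For a Gaussian signal these include all products of Hermite polynomials in the standardized principal components of $X$. By (iii), (L) cannot simply be dropped, whichever unbiased surface is used.

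## 5. Comparison of predictors under dense sampling

### 5.1. Spatial domain and predictands

Let $D=[0,1]^d$, and let $S$ have continuous paths, with all moments of $\sup_D|S|$ finite. Divide $D$ into $n=N^d$ congruent cubes. Choose one site uniformly in each, independently of one another and of $(S,\xi)$. In this section, $\tau$ is fixed, expectations also average over the sites, and (L) is assumed to hold for almost every sample.

The predictands are

$$g(S)=\int_D\phi(S(\mathbf s))\,d\mathbf s,\tag{5.1}$$

where $\phi$ has a continuous derivative $\phi'$ of at most polynomial growth. Put $\omega^2\equiv\tau^2\int_DE[\phi'(S(\mathbf s))^2]\,d\mathbf s$.

For a lower bound on $M$, the signal must be free to vary in all directions. Let $\partial_j$ denote the derivative in the direction $h_j$, and consider the following condition.

**(R)** There are continuous functions $h_1,h_2,\dots$ whose span is dense in $L^2(D)$, and square-integrable variables $\ell_j(S)$, such that $E[\partial_jF(S)]=E[F(S)\ell_j(S)]$. Here $F$ is any continuously differentiable functional on $C(D)$ that, together with its derivative, grows at most polynomially.

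A Gaussian signal with an injective covariance operator satisfies (R), with its eigenfunctions as the $h_j$. Conditions (L) and (R) persist if its law is reweighted by $\exp\{-\int_DU(S(\mathbf s))d\mathbf s\}$, for a nonnegative convex polynomial $U$.

### 5.2. Results

**Proposition 5.** *In the setting of Section 5.1, $\limsup n\operatorname{MSPE}[g(\hat S_{\rm dm})]\le\omega^2$. If (R) also holds, then*

$$\lim n\operatorname{MSPE}[g(\hat S_{\rm dm})]=\lim nM=\omega^2.$$

**Proof.** See the appendix. □

Thus, under (R), one surface attains the optimal constant for all predictands (5.1), however rough the continuous signal is. A conditional simulation has the limit $2\omega^2$. Kriging and CK can miss even the rate.

To state this, let $S$ be Gaussian with known mean zero and constant variance $\sigma^2$. Let $\hat S_{\rm sk}(\mathbf s)$ be the simple kriging predictor, with kriging variance $\sigma_n^2(\mathbf s)$. The pointwise CK surface is $\hat S_{\rm ck}(\mathbf s)=k(\mathbf s)\hat S_{\rm sk}(\mathbf s)$, where $k(\mathbf s)\equiv\{1-\sigma_n^2(\mathbf s)/\sigma^2\}^{-1/2}$.

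**Proposition 6.** *Suppose that this Gaussian signal has a continuous, everywhere positive covariance function $C$, whose eigenvalues satisfy $\lambda_j\ge c\,j^{-1-2\nu/d}$ for some $c,\nu>0$. Under the design of Section 5.1, there is a $c'>0$ such that, for large $n$, both*

$$E\Big\{\int_D\hat S_{\rm sk}^2-\int_DS^2\Big\}^2\quad\text{and}\quad E\Big\{\int_D\hat S_{\rm ck}-\int_DS\Big\}^2$$

*are at least $c'n^{-4\nu/(2\nu+d)}$.*

**Proof.** See the appendix. □

The eigenvalue condition holds for the Matérn covariance with smoothness $\nu$ (Widom, 1963). For the exponential covariance in the plane, the lower bound is of order $n^{-2/3}$, whereas DM attains $n^{-1}$ for both predictands. In view of (4.3), this agrees with the experimental finding of Aldworth and Cressie (2003) that matching covariances usually gave a smaller MSPE than matching variances alone. Their experiment, however, matched covariances only within small groups of prediction sites.

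## 6. Unknown parameters and multimodal signals

Suppose now that (L) holds only conditionally on a latent vector $\theta$, where $(\theta,S)$ is independent of $\xi$. The vector may contain covariance parameters, mixture labels, and $\tau$ itself. Draw $\theta^*$ from the distribution of $\theta$ given $Z$, and let $\hat S_*$ be the DM predictor for the model with $\theta=\theta^*$.

Here $M$ is the optimal MSPE when $\theta$ is unknown. Write $M_\theta$ and $\alpha_\theta$ for the quantities of Section 3.1 when $\theta$ is known, taking $\alpha_\theta=0$ if $M_\theta=0$.

**Proposition 7.** (i) *The surface $\hat S_*$ satisfies (D), and for every square-integrable $g$,*

$$\operatorname{MSPE}[g(\hat S_*)]-M\le\tfrac73\big\{E[(1-\alpha_\theta)M_\theta]+(M-E[M_\theta])\big\}.\tag{6.1}$$

(ii) *Suppose that $\tau$ is known, and that $X$ has a density $p$ such that $p(x)e^{-\kappa|x|^2/2}$ is log-concave, where $0<\kappa\tau^2<1$. Take $\theta\equiv X+\kappa^{-1/2}\xi^*$, with $\xi^*$ an independent standard Gaussian vector. Then, for every $g$ with $0<\operatorname{var}[g(S)]<\infty$,*

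$$\operatorname{MSPE}[g(\hat S_*)]/M\le1+\tfrac73\{1-(1-\kappa\tau^2)^2\alpha\}.$$

**Proof.** See the appendix. □

The second term in (6.1) is the cost of not knowing $\theta$, which the best predictor also pays.

Part (ii) applies to a Gaussian density reweighted by $\exp\{-n^{-1}\sum_iU(x_i)\}$, where $U$ is a double-well function with $U''\ge-c$. Such a density can be multimodal. Here $\kappa=c/n$, so for fixed $\tau$ the surface is again asymptotically efficient whenever $\alpha\to1$ as $n\to\infty$.

## 7. Conclusions

Two conclusions follow for log-concave signals observed with Gaussian error under a known model. The first is that the aim of covariance-matching constrained kriging can be reached without linearizing the functional or assuming a Gaussian signal. One surface is exactly unbiased for all functionals, and it is asymptotically efficient for those whose rate exponent tends to 1. The second is that the loss from using this surface is, up to universal constants, the squared smoothing bias of the best predictor.

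Several limitations remain. Unbiasedness and MSPE are averages over the signal distribution, including any prior on its parameters, so these are not minimax results. We have not treated non-Gaussian measurement error, or the numerical error in solving (4.1). A log-Gaussian signal with additive error on the original scale does not satisfy (L). Finally, the best universal constant in place of 4/3 lies between 1 and 4/3, and we have not determined it.

## Appendix

Write $T\equiv\tau^2$ and $L_t\equiv\Delta+\nabla\log p_t\cdot\nabla$. We use three known facts, valid under (L).

**(F1)** Every log-concave density satisfies a Poincaré inequality with a finite constant (Bobkov, 1999). For $N(0,TI)$ the constant is $T$.

**(F2)** Smooth compactly supported functions are dense in the Sobolev space $H^1(p_t)$, and $L_t$ is essentially self-adjoint on them in $L^2(p_t)$ (Bakry et al., 2014, Section 3.2). For such functions, Bochner's formula reads $\int(L_th)^2p_t=\int(\|\nabla^2h\|_{\rm HS}^2+\nabla h'H_t\nabla h)p_t$. Passing to the closure gives

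$$\int\nabla h'H_t\nabla h\;p_t\le\int(L_th)^2p_t\tag{A.1}$$

for every $h$ in the domain of the self-adjoint operator $L_t$.

**(F3)** Call $f$ a *test function* if it is a smooth compactly supported function plus a constant, with $E[f(X)]=0$. Put $u_t(z)\equiv E[f(X)|Z_t=z]$ and $m(t)\equiv E[f(X)^2]-E[u_t(Z_t)^2]$. Then $u_t(z)$ is smooth in $(t,z)$, $m$ is twice continuously differentiable, and

$$\dot u_t=\tfrac12\Delta u_t+\nabla\log p_t\cdot\nabla u_t,\qquad \dot m(t)=\int|\nabla u_t|^2p_t,$$

$$-\ddot m(t)=\int(\|\nabla^2u_t\|_{\rm HS}^2+2\nabla u_t'H_t\nabla u_t)p_t\ \ge\ \int(L_tu_t)^2p_t.$$

See Klartag and Putterman (2023, Lemmas 2.1 and 2.2, Proposition 2.3, and Eqs. (32) and (33)).

We now use the flow to place all noise levels in one Hilbert space. Let $\mathcal H$ be the mean-zero subspace of $L^2(p_T)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. On $\mathcal K\equiv\mathcal H\cap H^1(p_T)$, define

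$$\mathcal E_t(k,l)\equiv\int\nabla(k\circ\psi_t^{-1})\cdot\nabla(l\circ\psi_t^{-1})\,p_t,\qquad\mathcal E_t(k)\equiv\mathcal E_t(k,k).$$

By Proposition 1, $k\mapsto k\circ\psi_t^{-1}$ maps $H^1(p_T)$ onto $H^1(p_t)$. By (F1), $\mathcal K$ is a Hilbert space under $\mathcal E_t$. Hence there is a bounded, nonnegative, self-adjoint operator $B_t$ on $\mathcal H$, with values in $\mathcal K$, such that

$$\mathcal E_t(B_tw,k)=\langle w,k\rangle\quad(k\in\mathcal K),\qquad\langle w,B_tw\rangle=\max_{k\in\mathcal K}\{2\langle w,k\rangle-\mathcal E_t(k)\}.\tag{A.2}$$

Two lemmas precede the proofs of the propositions. The first is an operator form of the known fact that convolution with $N(0,tI)$ increases the Poincaré constant of a log-concave density by an amount between $0$ and $t$. Its lower bound is the transport argument of Klartag and Putterman (2023).

**Lemma 1.** *The limit $B_0\equiv\lim_{t\downarrow0}B_t$ exists in operator norm, and*

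$$0\le B_t-B_r\le(t-r)I,\qquad0\le r\le t\le T.$$

*In particular, every difference quotient of $B_t$ is within $\frac12$ of $\frac12I$ in operator norm.*

**Proof.** The Jacobian $J_t$ of $\psi_t$ satisfies $\dot J_t=\frac12H_t(\psi_t)J_t$, and $\mathcal E_t(k)=\int|(J_t')^{-1}\nabla k|^2p_T$. Therefore

$$\dot{\mathcal E}_t(k)=-\int\nabla h'H_t\nabla h\;p_t,\qquad h\equiv k\circ\psi_t^{-1}.$$

By (4.2), this lies in $[-\mathcal E_t(k)/t,\,0]$, so that

$$(r/t)\,\mathcal E_r(k)\le\mathcal E_t(k)\le\mathcal E_r(k),\qquad0<r\le t.\tag{A.3}$$

Fix $w\in\mathcal H$ and put $G(t)\equiv\langle w,B_tw\rangle$. By (A.2) and (A.3), $G(r)\le G(t)\le(t/r)G(r)$. Thus $G$ is nondecreasing and locally Lipschitz.

Take $k=B_tw$. Then (A.2) gives $G(t)-G(r)\le\mathcal E_r(k)-\mathcal E_t(k)$. It also shows that $h$ is in the domain of $L_t$, with $-L_th=w\circ\psi_t^{-1}$. Dividing by $t-r$, letting $r\uparrow t$, and using (A.1), we obtain $\dot G(t)\le\|w\|^2$ almost everywhere. This proves the inequalities for $r>0$, and they imply the rest. □

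For a test function $f$, define the following elements of $\mathcal H$:

$$w\equiv f\circ\psi,\qquad v_t\equiv u_t\circ\psi_t,\qquad e_t\equiv w-v_t.$$

The path $v_t$ joins the DM predictor $w$ to the best predictor $v_T$. By (3.1), the regret for $f(X)$ is $\|e_T\|^2$. By Proposition 1,

$$m(t)=\|w\|^2-\|v_t\|^2=2\langle w,e_t\rangle-\|e_t\|^2=2\langle v_t,e_t\rangle+\|e_t\|^2.\tag{A.4}$$

**Lemma 2.** *The path $e_t$ is locally Lipschitz on $(0,T]$ and tends to zero as $t\downarrow0$. For almost every $t$,*

$$\langle\dot e_t,k\rangle=\tfrac12\mathcal E_t(v_t,k)\quad(k\in\mathcal K),\qquad B_t\dot e_t=\tfrac12v_t,\qquad\|\dot e_t\|^2\le-\tfrac14\ddot m(t).$$

**Proof.** By (4.1), (F3) and the chain rule, $\dot e_t=-\frac12(L_tu_t)\circ\psi_t$ pointwise. The bound on its norm follows from (F3). Hence $e_t$ is locally the integral of a bounded $\mathcal H$-valued function, so it is locally Lipschitz and has this derivative in $\mathcal H$ almost everywhere. Integration by parts, extended to $\mathcal K$ by (F2), gives the first identity. The second then follows from (A.2).

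Finally, Jensen's inequality gives $\|v_t-f\circ\psi_t\|^2\le E\{f(X)-f(Z_t)\}^2\to0$, and $f\circ\psi_t\to w$ by bounded convergence. □

**Proof of Proposition 2.** (i) *Reduction to test functions.* Put $f(X)\equiv E[g(S)|X]$ and $\eta\equiv E\operatorname{var}[g(S)|X]$. The predictands $g(S)$ and $f(X)$ have the same best predictor, and $M(t)=\eta+m(t)$. Also, by (3.1) and the definition of DM, the regret for $g$ is

$$\eta+E\{f(\psi(Z))-u(Z)\}^2.$$

Thus passing from $f$ to $g$ adds $\eta$ to each of $b^2$, the regret, and $(1-\alpha)M=M-T\dot M(T)$. Since $1/45\le1\le4/3$, it suffices to treat $f(X)$, which we may centre.

For a test function, $m$ is concave and nondecreasing by (F3), and $m(0+)=0$ by Lemma 2 and (A.4). Hence

$$0\le t\dot m(t)\le m(t)\le E[f(X)^2].$$

Now $\dot m(t)$ is a quadratic form in $f$. If test functions converge in mean square, it follows that their functions $m$ and $\dot m$ converge locally uniformly on $(0,\infty)$. The regret and $b^2$ converge as well. Test functions are dense among centred square-integrable functions. This proves the claims about $M(\cdot)$ and $\alpha$, and reduces (4.4) to test functions.

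(ii) *The last inequality.* Put $q(t)\equiv m(t)-t\dot m(t)$, so that $q(T)=(1-\alpha)M$. Then $q(0+)=0$ and $\dot q=-t\ddot m\ge0$. The Gaussian Poincaré inequality, applied given $X$, yields $V\le T\int|\nabla u_T|^2p_T=T\dot m(T)$. Therefore $q(T)\le m(T)-V=b^2$.

(iii) *The middle inequality.* Let $\rho\equiv\sup_{0<t\le T}\|e_t\|$, which is at most $2\|w\|$. Fix $c\in(0,T]$ and define

$$\Phi(t)\equiv\langle B_te_t,\;e_c-e_t\rangle,\qquad0<t\le c.$$

This function is locally Lipschitz, and $\Phi(0+)=\Phi(c)=0$. At almost every $t$, the variation of $e_t$ contributes $\frac12\langle v_t,e_c-2e_t\rangle$ to $\dot\Phi(t)$, by Lemma 2. By Lemma 1, the variation of $B_t$ contributes at least

$$\tfrac12\langle e_t,e_c-e_t\rangle-\tfrac12\|e_t\|\,\|e_c-e_t\|.$$

Adding these and using (A.4), we find

$$2\dot\Phi(t)\ge\langle w,e_c\rangle-m(t)-\rho\|e_c-e_t\|.$$

Integrate over $(0,c)$ and substitute $2\langle w,e_c\rangle=m(c)+\|e_c\|^2$. This gives

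$$c\|e_c\|^2\le2\int_0^cm\,dt-c\,m(c)+2\rho\int_0^c\|e_c-e_t\|\,dt.$$

The first two terms on the right sum to $\int_0^cq\,dt$. For the third, Fubini's theorem and Lemma 2 give

$$2\int_0^c\|e_c-e_t\|\,dt\le2\int_0^ct\|\dot e_t\|\,dt\le\int_0^c(t\dot q)^{1/2}dt.$$

Since $\rho(t\dot q)^{1/2}\le t\dot q+\rho^2/4$, we conclude that

$$c\|e_c\|^2\le\int_0^c(q+t\dot q)\,dt+\frac{c\rho^2}4=c\,q(c)+\frac{c\rho^2}4 .$$

Divide by $c$, use $q(c)\le q(T)$, and take the supremum over $c$. Then $\rho^2\le q(T)+\rho^2/4$, and hence

$$\|e_T\|^2\le\rho^2\le\tfrac43q(T)\le\tfrac43b^2.\tag{A.5}$$

(iv) *The first inequality.* Write $e\equiv e_T$. The path $\zeta_t\equiv B_te_t-\frac12tw$ is locally Lipschitz and tends to zero as $t\downarrow0$. Lemma 2 gives $B_t\dot e_t-\frac12w=-\frac12e_t$. Lemma 1 then gives $\|\dot\zeta_t\|\le\frac12\|e_t\|$ almost everywhere, so $\|\zeta_T\|\le T\rho/2$.

Define

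$$W\equiv T(B_0+TI)^{-1},\qquad x\equiv Ww,\qquad y\equiv\frac2T(B_0+TI)e-w.$$

Then $0\le W\le I$, and $y=\frac2T\{\zeta_T+(TI-B_T+B_0)e\}$. Consequently,

$$2e=x+Wy,\qquad\|y\|\le\rho+2\|e\|.\tag{A.6}$$

Next we compare $x$ with the smoothing bias. Let $F(\cdot)\equiv E[u_T(\cdot+\tau\xi)]$, which is smooth and bounded, with bounded gradient. The element $\beta\equiv w-F\circ\psi$ of $\mathcal H$ has norm $b$. Since $\tau\nabla F(X)=E[u_T(Z)\xi|X]$, Bessel's inequality gives $T\,E|\nabla F(X)|^2\le V$.

Apply (A.2) to $x$, with $k$ equal to the centred version of $T(F\circ\psi_t)$. This yields

$$2\langle x,F\circ\psi_t\rangle\le T\int|\nabla F|^2p_t+\langle x,B_tx\rangle/T.$$

Let $t\downarrow0$, and note that $B_0x/T=w-x$. Then

$$2\langle x,w-\beta\rangle\le V+\langle w,x\rangle-\|x\|^2.$$

Substituting $V=m(T)-\|\beta\|^2$, and then using (A.4) and (A.6), we obtain

$$\|\beta-x\|^2\le m(T)-\langle w,x\rangle=\langle x,y\rangle-\|e\|^2.\tag{A.7}$$

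Because $x=2e-Wy$, $W^2\le W$ and $\|I-2W\|\le1$,

$$\|x\|^2+\langle x,y\rangle\le4\|e\|^2+2\langle e,(I-2W)y\rangle\le8\|e\|^2+2\rho\|e\|.$$

Together with (A.7) and (A.5), this gives

$$b^2\le2\|x\|^2+2\|\beta-x\|^2\le14\|e\|^2+4\rho\|e\|\le14\|e\|^2+\frac8{\sqrt3}\,b\|e\|.$$

Solving the quadratic inequality, $b^2\le\frac13(4+\sqrt{58})^2\|e\|^2\le45\|e\|^2$. □

**Proof of Proposition 3.** Assume that $E|\nabla f(X)|^2<\infty$. By multiplying by cutoff functions, mollifying and centring, we may take $f$ to be a test function. For $0<r<T$, let $k\in\mathcal K$ be the centred version of $f\circ\psi_r$. Note that $\mathcal E_t(v_t)=\dot m(t)$. Lemma 2, the Cauchy–Schwarz inequality and (A.3) give

$$2\langle k,e_T-e_r\rangle=\int_r^T\mathcal E_t(v_t,k)\,dt\le\Big\{m(T)\,T\int|\nabla f|^2p_r\Big\}^{1/2}.$$

As $r\downarrow0$, the left side tends to $2\langle w,e_T\rangle$, which is the MSPE by (A.4). Hence $\operatorname{MSPE}^2\le m(T)\,T\,E|\nabla f(X)|^2$. The result follows because $m(T)\le\operatorname{MSPE}$. □

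**Proof of Proposition 4.** (i) Take $g(S)=\cos\{jS(\mathbf s_1)\}$ and let $j\to\infty$. The Riemann–Lebesgue lemma, applied to the prior and posterior densities, gives $E[g(S)^2]\to\frac12$ and $E[u(Z)^2]\to0$. Hence $M$, $b^2$ and the regret (3.1) all tend to $\frac12$.

(ii) We have $E[u^2]=E[ug]=\lambda E[g^2]$, so $0\le\lambda\le1$. By (3.1), (D) and the triangle inequality, the regret is at least

$$(1-\sqrt\lambda)^2E[g^2]\ge\tfrac14(1-\lambda)^2E[g^2]=b^2/4.$$

(iii) Here $u(Z)=\tanh(aZ)$. By symmetry, $E[u|S]=\lambda g(S)$ with $\lambda=E[u^2]=1-M$, so $b^2=M^2$. Since $g(\tilde S)=\pm1$, the regret is at least $E\{1-|u(Z)|\}^2$.

The variable $aZ$ has density $c_a e^{-y^2/(2a^2)}\cosh y$, where $c_a\equiv e^{-a^2/2}/(a\sqrt{2\pi})\to0$. By dominated convergence,

$$\frac M{c_a}\to\int\frac{dy}{\cosh y}=\pi,\qquad\frac{E\{1-|u(Z)|\}^2}{c_a}\to\int\frac{e^{-2|y|}\,dy}{\cosh y}=4-\pi.$$

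Both claims follow. □

**Proof of Proposition 5.** Put $g_n(S)\equiv n^{-1}\sum_i\phi(S(\mathbf s_i))$. Given $S$, its terms are independent and its mean is $g(S)$. Since $\phi(S(\cdot))$ is uniformly mean-square continuous, $E\{g(S)-g_n(S)\}^2=o(1/n)$. Condition (D) holds given the sites, so the same is true with $\hat S_{\rm dm}$ in place of $S$. Proposition 3 gives $E\{g_n(\hat S_{\rm dm})-g_n(S)\}^2\le\omega^2/n$. The triangle inequality now proves the first claim.

For the lower bound we use the van Trees argument (see Gill and Levit, 1995). Let $\chi(\mathbf s)\equiv\sum_ja_j(S)h_j(\mathbf s)$ be a finite sum. Each $a_j$ is a bounded smooth function of finitely many values of $S$, with bounded derivatives. Put $\Lambda\equiv\sum_j(a_j\ell_j-\partial_ja_j)$, which is square-integrable and does not depend on $n$.

Let $\delta$ be any bounded predictor. For fixed sites, put $F(S)\equiv E[\delta|S]$, so that $\partial_jF=\tau^{-1}E[\delta\sum_ih_j(\mathbf s_i)\xi_i|S]$. Apply (R) to $a_j(g-F)$, sum over $j$, and average over the sites:

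$$E\int_D\phi'(S)\chi=E\Big[\{\delta-g(S)\}\Big\{\tau^{-1}\sum_i\chi(\mathbf s_i)\xi_i-\Lambda\Big\}\Big].$$

Bounded predictors approximate the best predictor in mean square, so the Cauchy–Schwarz inequality gives

$$\Big\{E\int_D\phi'(S)\chi\Big\}^2\le M\Big\{n\tau^{-2}E\int_D\chi^2+E[\Lambda^2]\Big\}.$$

Let $n\to\infty$. Then let $\chi$ approach $\phi'(S(\cdot))$ in mean square over the signal and $D$, which is possible because the $h_j$ have dense span. We obtain $\liminf nM\ge\omega^2$. Since $M\le\operatorname{MSPE}[g(\hat S_{\rm dm})]$, the proof is complete. □

**Proof of Proposition 6.** Let $h_j$ be the orthonormal eigenfunctions of $C$. Given the sites, the posterior variance of $\int_DSh_j$ is at least what it would be if all other principal components were known. That value is $\{\lambda_j^{-1}+\tau^{-2}\sum_ih_j(\mathbf s_i)^2\}^{-1}$. Since $E\sum_ih_j(\mathbf s_i)^2=n$, the inequalities of Bessel and Jensen give, for some $c_1>0$ and large $n$,

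$$E\int_D\sigma_n^2\ \ge\ \sum_j\frac{\lambda_j\tau^2}{\tau^2+n\lambda_j}\ \ge\ \frac{\tau^2}{2n}\,\#\{j:n\lambda_j\ge\tau^2\}\ \ge\ c_1n^{-2\nu/(2\nu+d)}.\tag{A.8}$$

Given the sites, $\int_D\hat S_{\rm sk}^2$ has bias $-\int_D\sigma_n^2$. The first bound follows from (A.8) and Jensen's inequality.

For the second, fix the sites and put $Y\equiv\int_D(k-1)\hat S_{\rm sk}$. By (3.1), the MSPE is at least $E[Y^2]$. The kriging variance of $\int_DS$ is at most the MSPE of the sample mean, so it tends to zero uniformly over the possible sites. Hence, for large $n$ and all $\mathbf s$,

$$\operatorname{cov}\Big[\hat S_{\rm sk}(\mathbf s),\int_DS\Big]=\operatorname{cov}\Big[S(\mathbf s),\int_D\hat S_{\rm sk}\Big]\ge\tfrac12\min C.$$

Also $k-1\ge\sigma_n^2/(2\sigma^2)$. It follows that

$$\sigma\,(E[Y^2])^{1/2}\ge\operatorname{cov}\Big[Y,\int_DS\Big]\ge\frac{\min C}{4\sigma^2}\int_D\sigma_n^2.$$

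Square this inequality, average over the sites, and apply (A.8). □

**Proof of Proposition 7.** (i) The pairs $(\theta^*,Z)$ and $(\theta,Z)$ have the same distribution. This proves (D), and it allows us to replace $\theta^*$ by $\theta$ on the right side of (3.1). Put $u_\theta\equiv E[g(S)|Z,\theta]$, so that $E(u_\theta-u)^2=M-E[M_\theta]$. By the triangle inequality and Proposition 2, applied given $\theta$, the square root of the regret is at most

$$\big\{\tfrac43E[(1-\alpha_\theta)M_\theta]\big\}^{1/2}+\{M-E[M_\theta]\}^{1/2}.$$

The Cauchy–Schwarz inequality gives (6.1).

(ii) Given $\theta$, the density of $X$ is proportional to $p(x)\exp(-\kappa|x|^2/2+\kappa\theta'x)$, which is log-concave. Observing both $Z_t$ and $\theta$ is equivalent to one observation with precision $1/t+\kappa$. Hence

$$\bar M(t)\equiv E[M_\theta(t)]=M\{t/(1+\kappa t)\}.$$

By Proposition 2 and the bound $0\le t\dot M_\theta(t)\le E[g(S)^2|\theta]$, the function $\bar M$ is concave and may be differentiated under the expectation. In particular, $\alpha$ is well defined. By concavity,

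$$E[\alpha_\theta M_\theta]=T\dot{\bar M}(T)\ge T\dot{\bar M}\{T/(1-\kappa T)\}=(1-\kappa T)^2\alpha M.$$

The right side of (6.1) equals $\frac73\{M-E[\alpha_\theta M_\theta]\}$, and the result follows. □
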